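# A short comparison of optimization models for optimal classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alès, Huré and Lambert showed that their linearized and flow formulations for optimal classification trees have stronger continuous relaxations than the model of Bertsimas and Dunn. They also showed that the flow formulation has the same integer optimum as that model for axis-aligned splits, and possibly a smaller one for oblique splits. We give a shorter, self-contained proof of this whole comparison. The strict improvement of the relaxations follows from one linear inequality, which also gives an explicit gap. For the integer optima, we fix the splits and eliminate the other variables. The two models then minimize the same function, and differ only in whether a data point may be lost in the margin of a split.

**Keywords:** optimal classification trees, mixed binary programming, continuous relaxations, flow formulations

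## 1 Introduction

### 1.1 Related works

An optimal classification tree minimizes a weighted sum of its training error and its complexity, among trees of bounded depth. The mixed-integer model $(T)$ of [Bertsimas and Dunn, 2017] computes one by assigning every data point to a leaf. For binary features, [Aghaei et al., 2020] obtained a stronger model by sending a unit of flow for each correctly classified point. Further strong models for binary features appear in [Alston et al., 2022], and an integral linear program in [Tu and Fan, 2026].

For real-valued features, [Alès et al., 2023] introduced two linearizations $(QF)$ and $(QG)$ of a quadratic model, and a flow model $(F)$. Their main theoretical result, stated in their Propositions 1–7, compares these models with $(T)$. We know of no proof of it other than theirs.

Their comparison of the relaxations takes seven statements, four of them proved by a case distinction. The comparison of the integer optima is the longest part. Optimal solutions are first normalized, then translated from one model to the other by explicit formulas for every variable. Nine groups of constraints are then checked, one of them in three cases. The oblique case repeats one of the translations and analyzes a three-class example.

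### 1.2 Our Contribution

We prove all seven propositions, collected in Theorem 1, without relying on any outside result. There are three simplifications:

1. One linear inequality holds in all the new relaxations, for both types of splits, and fails in that of $(T)$. It replaces the four proofs by cases.
2. Each integer model is solved for fixed splits. This removes the normalization, the translations between models and their verification.
3. The remaining difference between $(T)$ and $(F)$ is settled by lowering thresholds in the axis-aligned case, and by placing data on a fine grid in the oblique case.

Several ingredients are borrowed. Lemmas 1 and 2 repeat two short computations of [Alès et al., 2023]. Proposition 1 quantifies their observation that a solution without splits sends all data to one node. They also noticed that $(F)$ tolerates points inside a margin, and they move thresholds, upwards, to remove such points. Lemma 3 adapts the interpretation of flows in [Aghaei et al., 2020]. Choosing thresholds from the observed feature values is classical [Breiman et al., 1984].

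Section 2 gives the models and the theorem. Section 3 treats the relaxations, Section 4 treats the integer optima, and Section 5 concludes.

## 2 Preliminaries

The dataset consists of $n$ points $X_i=(x_{i,j})_{j\in\mathcal J}\in[0,1]^{\mathcal J}$, $i\in\mathcal I$, with classes $y_i\in\mathcal K$. Let
$$\mathcal I_k=\{i: y_i=k\},\qquad m_k=n-|\mathcal I_k|,\qquad \hat L=\min_k m_k .$$
The objectives divide by $\hat L$, so we assume $\hat L>0$. In particular $|\mathcal K|\ge2$.

The complete binary tree of depth $\delta$ has root $r$, internal nodes $\mathcal N$, leaves $\mathcal L$ and right-most leaf $\rho$. Its arcs $(t,t')$ lead from parent to child. Every model minimizes
$$E/\hat L+\alpha P,$$
where $\alpha\ge0$, $E$ counts errors and $P$ measures complexity. We write $v(M)$ for the optimal value of a model $(M)$. In its continuous relaxation $(\overline M)$, the binary variables range over $[0,1]$.

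### 2.1 The splits

Each $t\in\mathcal N$ has coefficients $a_t=(a_{j,t})_j$, a threshold $b_t$ and a binary variable $d_t$. We put $d_\ell=0$ for $\ell\in\mathcal L$. Each point $i$ and arc $(t,t')$ have a *branching constraint* $B^i_{t,t'}(\xi)$, in which the models substitute one of their binary variables for $\xi$.

#### 2.1.1 The axis-aligned case

The $a_{j,t}$ are binary, and
$$\sum_j a_{j,t}=d_t,\qquad 0\le b_t\le d_t,\qquad P=\sum_t d_t .$$
Let $\mu_j$ be the least positive difference between two values of feature $j$, or $1$ if the feature is constant. Let $\mu^-=\min_j\mu_j$ and $\mu^+=\max_j\mu_j$. The constraint $B^i_{t,t'}(\xi)$ is
$$\begin{aligned}
\textstyle\sum_j a_{j,t}(x_{i,j}+\mu_j-\mu^-)+\mu^-&\le b_t+(1+\mu^+)(1-\xi)&&\text{on the left arc},\\
a_t^\top X_i&\ge b_t-(1-\xi)&&\text{on the right arc}.
\end{aligned}$$

#### 2.1.2 The oblique case

The $a_{j,t}$ are real, the $s_{j,t}$ are binary, and
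$$\|a_t\|_1\le d_t,\qquad |b_t|\le d_t,\qquad |a_{j,t}|\le s_{j,t}\le d_t\le\sum_{j'}s_{j',t},\qquad P=\sum_{j,t}s_{j,t}.$$
For a parameter $\mu>0$, the constraint $B^i_{t,t'}(\xi)$ is
$$\begin{aligned}
a_t^\top X_i+\mu&\le b_t+(2+\mu)(1-\xi)&&\text{on the left arc},\\
a_t^\top X_i&\ge b_t-2(1-\xi)&&\text{on the right arc}.
\end{aligned}$$

#### 2.1.3 Common properties

In both cases $\sum_t d_t\le P$, also after relaxation.

A *splitting* $\sigma$ is a feasible choice of the above variables, integrality included. The all-zero splitting is $\sigma_0$. A node $t$ is *active* if $d_t=1$ and *inactive* otherwise. Point $i$ *passes* the arc $(t,t')$ if $B^i_{t,t'}(1)$ holds. For every splitting, the bounds on $X_i$, $a_t$ and $b_t$ give:

- **(B1)** The constraint $B^i_{t,t'}(0)$ always holds.
- **(B2)** A point passes at most one of the arcs leaving $t\in\mathcal N$. If $t$ is inactive, then $a_t=0$ and $b_t=0$, so every point passes the right arc.

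### 2.2 The leaf-assignment formulations

Binary variables $z_{i,\ell}$, $c_{k,\ell}$ and $l_\ell$ indicate that leaf $\ell$ receives point $i$, predicts class $k$, and is open. Models $(T)$, $(QF)$ and $(QG)$ share the constraints
$$d_{t'}\le d_t\quad\text{for each arc }(t,t'),\tag{1}$$
$$\sum_\ell z_{i,\ell}=1,\qquad B^i_{t,t'}(z_{i,\ell})\ \text{ for each arc }(t,t')\text{ on the path to }\ell,\tag{2}$$
$$z_{i,\ell}\le l_\ell=\sum_k c_{k,\ell},\qquad \sum_i z_{i,\ell}\ge\beta\, l_\ell .\tag{3}$$
We take $0\le\beta\le n$, since for $\beta>n$ even the relaxations are infeasible. Write $W_{k,\ell}=\sum_{i\notin\mathcal I_k}z_{i,\ell}$. In each model, $E$ is the sum of nonnegative variables, respectively $L_\ell$, $\theta_{i,k,\ell}$ and $\Theta_{k,\ell}$, subject to
$$(T):\qquad W_{k,\ell}-n(1-c_{k,\ell})\le L_\ell\le W_{k,\ell}+n\,c_{k,\ell},\tag{4}$$
$$(QF):\qquad \theta_{i,k,\ell}\ge z_{i,\ell}-(1-c_{k,\ell})\qquad(i\notin\mathcal I_k),\tag{5}$$
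$$(QG):\qquad \Theta_{k,\ell}\ge W_{k,\ell}-m_k(1-c_{k,\ell}).\tag{6}$$
Models $(QF)$ and $(QG)$ also contain
$$l_\ell\le d_t\quad\text{whenever the path to }\ell\text{ turns left at }t.\tag{7}$$

### 2.3 The flow formulation

For $t\in\mathcal N\cup\mathcal L$, the binary variable $g_{k,t}$ indicates that $t$ predicts class $k$. The binary variables $u^i_t$ and $w^i_t$ are the flow of point $i$ into $t$ and from $t$ to the sink. Model $(F)$ has $E=\sum_i(1-u^i_r)$ and the constraints
$$d_t+\sum_k g_{k,t}=1,\tag{8}$$
$$u^i_t=w^i_t+\sum_{t'\text{ child of }t}u^i_{t'},\qquad w^i_t\le g_{y_i,t},\tag{9}$$
$$u^i_{t'}\le d_t\quad\text{and}\quad B^i_{t,t'}(u^i_{t'})\qquad\text{for each arc }(t,t').\tag{10}$$

### 2.4 The comparison theorem [Alès et al., 2023]

**Theorem 1.** *Let $\gamma=\min\{1,\ \alpha\hat L/(n|\mathcal K|)\}$.*

*(i) For both types of splits,*
$$v(\overline T)=0,\qquad v(\overline{QF})\ge v(\overline{QG})\ge\gamma,\qquad v(\overline F)\ge\gamma .$$
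*In particular, if $\alpha>0$, the three new relaxations give strictly better bounds than $(\overline T)$.*

*(ii) For axis-aligned splits and $\beta=0$, $v(F)=v(T)$.*

*(iii) For oblique splits and $\beta=0$, $v(F)\le v(T)$. Given $\delta\ge1$, some dataset makes this inequality strict if and only if $\alpha<1$ and $\mu\le1$.*

Part (i) contains Propositions 1, 2, 3, 5 and 7 of [Alès et al., 2023], with the explicit bound $\gamma$ added. Parts (ii) and (iii) are their Propositions 4 and 6.

The models above are theirs, up to notation and the substitution of auxiliary variables. We have made two tacit hypotheses explicit, and both are necessary:

- Constraints (7), their (40), are missing from their displayed oblique models, although their proof needs them (see Remark 1).
- Their example for (iii) has a point with coordinate $\mu$, so it presupposes $\mu\le1$.

## 3 The continuous relaxations

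This section proves Theorem 1(i), for both types of splits at once. Note that $E\ge0$ and $P\ge0$ in every relaxation.

**Lemma 1.** $v(\overline T)=0$.

*Proof.* Take $z_{i,\rho}=l_\rho=1$ and $c_{k,\rho}=|\mathcal I_k|/n$, and set all other variables to $0$. Constraints (1) and (3) hold, and (2) holds by (B1) and (B2). The left side of (4) is $m_k-m_k=0$ at $\rho$ and $-n$ at the other leaves, and its right side is nonnegative. This point has $E=P=0$. □

**Lemma 2.** $v(\overline{QF})\ge v(\overline{QG})$.

*Proof.* Put $\Theta_{k,\ell}=\sum_{i\notin\mathcal I_k}\theta_{i,k,\ell}$. This preserves $E$, and summing (5) over $i\notin\mathcal I_k$ gives (6). □

**Proposition 1.** *Every feasible point of $(\overline F)$ or $(\overline{QG})$ satisfies*
$$E+n|\mathcal K|\,P\ \ge\ \hat L.\tag{11}$$

*Proof.* In $(\overline F)$, Constraints (9) and (10) at the root give $u^i_r\le g_{y_i,r}+2P$. Since $\sum_k g_{k,r}\le1$, summing over $i$ yields
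$$E\ \ge\ n-\max_k|\mathcal I_k|-2nP\ =\ \hat L-2nP\ \ge\ \hat L-n|\mathcal K|P .$$

In $(\overline{QG})$, associate with each leaf $\ell\ne\rho$ the last node at which its path turns left. This node determines $\ell$, so (7) gives $\sum_{\ell\neq\rho}l_\ell\le\sum_t d_t\le P$. By (2) and (3),
$$\sum_k c_{k,\rho}\ \ge\ z_{i,\rho}\ \ge\ 1-P\qquad\text{for all }i.$$
Hence (6) gives $\Theta_{k,\rho}\ge m_k(c_{k,\rho}-P)$. Since $m_k\ge\hat L$ and $\sum_k m_k=n(|\mathcal K|-1)$, summing over $k$ yields
$$E\ \ge\ \hat L(1-P)-n(|\mathcal K|-1)P\ \ge\ \hat L-n|\mathcal K|P.\qquad\square$$

By (11), the objective of either relaxation satisfies
$$E/\hat L+\alpha P\ \ge\ \gamma\,(E+n|\mathcal K|P)/\hat L\ \ge\ \gamma .$$
Together with Lemmas 1 and 2, this proves Theorem 1(i).

**Remark 1.** Constraints (7) cannot be dropped from the oblique models. For $\delta\ge1$ and $\mu\le2$, take $\sigma_0$, $z_{i,\ell}=l_\ell=2^{-\delta}$, $c_{k,\ell}=2^{-\delta}/|\mathcal K|$ and $\theta=0$. This point satisfies (1), (2), (3) and (5), because $z_{i,\ell},c_{k,\ell}\le\frac12$ and $\mu\le(2+\mu)/2$. Without (7), we would therefore have $v(\overline{QF})=v(\overline{QG})=0$.

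## 4 The integer optima

Throughout this section, $\beta=0$.

### 4.1 Solving the models for fixed splits

Fix a splitting $\sigma$, and let each point walk down from the root. At an active node it follows the arc that it passes, and it is *lost* if it passes neither. If it is not lost, it *stops* at the first inactive node that it meets. Let $S_t$ be the set of points that stop at $t$, and put
$$e(\sigma)=n-\sum_t\max_k|S_t\cap\mathcal I_k|,\qquad f(\sigma)=e(\sigma)/\hat L+\alpha P .$$
The function $f$ takes finitely many values. We call $\sigma$ *lossless* if no point is lost. For example, $\sigma_0$ is lossless and $f(\sigma_0)=1$.

**Lemma 3.** $v(F)=\min\{f(\sigma):\sigma\text{ is a splitting}\}$.

*Proof.* Fix $\sigma$. By (8), choosing $g$ means giving one class to each inactive node. By (9), a nonzero flow of point $i$ is a path from $r$ that leaves for the sink at a node of class $y_i$. By (B1), Constraints (10) say exactly that the earlier nodes of this path are active and that $i$ passes its arcs.

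Thus $u^i_r=1$ is possible if and only if $i$ stops at a node of class $y_i$. The flows of different points do not interact. So the least value of $E$ is $e(\sigma)$, attained by giving each inactive node $t$ a most frequent class of $S_t$. □

**Lemma 4.** $v(T)=\min\{f(\sigma):\sigma\text{ is a lossless splitting}\}$.

*Proof.* Setting to zero all split variables below an inactive node changes no walk and does not increase $P$. So we need only consider splittings that satisfy (1). Fix such a $\sigma$.

By (B1), Constraints (2) say exactly that each point is assigned to one leaf and passes every arc on the path to that leaf. By (B2), a lost point has no such leaf, so $\sigma$ must be lossless. By (1) and (B2), a point of $S_t$ has exactly one such leaf, the right-most leaf of the subtree rooted at $t$. The subtrees with $S_t\neq\emptyset$ are disjoint. The leaves therefore partition the data as the sets $S_t$ do, and $\sum_\ell\min_k W_{k,\ell}=e(\sigma)$.

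By (3), every nonempty leaf has a class. So (4) and $L_\ell\ge0$ force $L_\ell\ge\min_k W_{k,\ell}$ at every leaf. Equality is feasible: since $\beta=0$, we may open every leaf, empty or not, and give it a class attaining this minimum. Then (4) holds because $0\le W_{k,\ell}\le n$. So the least value of $E$ is $e(\sigma)$. □

Lemmas 3 and 4 give $v(F)\le v(T)\le1$ for both types of splits.

### 4.2 The axis-aligned case

**Proposition 2.** *For every axis-aligned splitting $\sigma$, there is a lossless splitting $\sigma'$ with $f(\sigma')\le f(\sigma)$.*

*Proof.* Let $t$ be an active node that splits on feature $j$. Point $i$ passes the left arc when $x_{i,j}\le b_t-\mu_j$, and the right arc when $x_{i,j}\ge b_t$. If some point passes neither, its value $x$ on feature $j$ satisfies $b_t-\mu_j<x<b_t$. In that case, lower $b_t$ to $x\in[0,1]$.

By the definition of $\mu_j$, all points with $x_{i,j}<x$ now pass the left arc, and all others pass the right arc. In particular, a point that passed an arc before still passes it.

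Do this at every active node. The resulting splitting is lossless, $P$ is unchanged, and each $S_t$ can only have grown. □

With Lemmas 3 and 4, this proves Theorem 1(ii).

### 4.3 The oblique case

**Proposition 3.** *For oblique splits and $\delta\ge1$, some dataset has $v(F)<v(T)$ if and only if $\alpha<1$ and $\mu\le1$.*

*Proof.* Consider any splitting with $f(\sigma)<1$. Then $e(\sigma)<\hat L$, so at least two of the sets $S_t$ are nonempty. The points that are not lost therefore walk together down to an active node $t$, where some go left and some go right. If $i$ goes left and $i'$ goes right, then
$$\mu\ \le\ a_t^\top(X_{i'}-X_i)\ \le\ \|X_{i'}-X_i\|_\infty .\tag{12}$$

*Necessity.* If $v(F)<v(T)$, then $v(F)<1$, so such a splitting exists. It has $P\ge1$, whence $\alpha\le f(\sigma)<1$. Moreover, (12) gives $\mu\le1$.

*Sufficiency.* Choose integers $q>1/\mu$ and $M>q/(1-\alpha)$, and use a single feature. Class 1 has $M$ points at $0$ and one point at each of $1/q,\dots,(q-1)/q$. Class 2 has $M$ points at $1$. Thus $\hat L=M$.

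The single split $a_r=b_r=1$ sends the points at $0$ left and those at $1$ right. Hence
$$v(F)\le\frac{q-1}{M}+\alpha<1 .$$
If a lossless splitting had $f(\sigma)<1$, all points would reach the node $t$ above, and two consecutive grid points would go different ways there. Then (12) would give $\mu\le1/q$, a contradiction. So $v(T)=1$. □

This completes the proof of Theorem 1.

## 5 Conclusion

The comparison of [Alès et al., 2023] rests on two facts. Their relaxations satisfy inequality (11), whereas $(\overline T)$ admits $E=P=0$. For $\beta=0$, the integer models $(F)$ and $(T)$ minimize the same function, over all splittings and over lossless splittings respectively. The grid example also shows that the oblique gap can be large. As $M$ grows, $v(F)$ tends to $\alpha$, while $(T)$ does no better than a constant prediction at any depth.
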